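\documentclass[oneside,english]{amsart}
\usepackage{amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\op}[1]{\mathbb{#1}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}

\begin{document}

\title[Interpolative decomposition of Green's functions]{Dimension-Independent Interpolative Decomposition of Green's Functions for Separated H\"older Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct separated representations of the Green's function of $-\nabla\cdot(a\nabla)+V$ on the unit cube in dimension $d$. We assume that the scalar coefficient $a$ is H\"older continuous, that $a$ and $V$ are sums of $r$ bounded separable terms, and that the operator is self-adjoint with a bounded inverse in the energy norm. The number $r$ and all bounds are independent of $d$. For every $p>0$, we obtain accuracy $\epsilon$ in the $L^{2}$ operator norm with at most $C\epsilon^{-p}$ terms. The constant $C$ is very large, but it does not depend on $d$. The representation is a single formula, whose weights are the same for all dimensions and all operators in the class. If $a$ and $V$ are given by separated series with bounded terms that converge uniformly at the rate $n^{-s}$, the result holds for every $p>1/s$.

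The proof shows that the terms generated by the Schulz iteration are nearly linearly dependent. The formula is a tensor Interpolative Decomposition (tensor ID) of these terms.
\end{abstract}

\maketitle

\section{Introduction}

Separated representations \cite{BM02,BM05} store a function or an operator in $d$ variables as a short sum of products of one-dimensional factors. Their use for elliptic equations rests on the formula
\begin{equation}
(I-\Delta)^{-1}\approx\sum_{k=1}^{R}c_{k}\bigotimes_{j=1}^{d}e^{t_{k}\partial_{j}^{2}},\label{eq:classical}
\end{equation}
which comes from approximating $1/x$ by exponentials \cite{Gr04,BH05,BMo10}. The number of terms $R$, called the separation rank, grows slowly with the accuracy. Moreover, the same numbers $c_{k}$ and $t_{k}$ serve in every dimension. The derivation requires the terms of the operator to commute, so it does not apply to a general variable coefficient.

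For variable coefficients, Biagioni, Beylkin and Beylkin \cite{BBB} proposed to compute the Green's function by the Schulz iteration \cite{Sc33} and to control the separation rank by tensor ID. Tensor ID keeps a subset of the terms, called the skeleton, and expresses the others through it. The premise of this Self-Guiding Tensor Iteration is that a small skeleton exists among the products which the iteration generates. The evidence in \cite{BBB} is numerical. A direct count is discouraging. Accuracy $\epsilon$ requires products of length proportional to $\log(1/\epsilon)$, and their number is a power of $1/\epsilon$ whose exponent grows with the condition number.

In this paper we prove that a small skeleton exists for separated, H\"older continuous scalar coefficients. Under bounds on the data that are uniform in $d$, the skeleton and its weights can be chosen once, for all dimensions and all coefficients. The outcome is an analogue of (\ref{eq:classical}) for variable coefficients.

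\subsection{Definitions and notation}

Operators in $d$ variables are denoted by $\op{A},\op{B},\dots$. An operator is \emph{rank-one} if it is a tensor product of $d$ bounded one-dimensional operators. We identify a function with the operator of multiplication by it. Unmarked norms are $L^{2}$ norms or $L^{2}$ operator norms, and logarithms are to base $2$.

We work on $(0,1)^{d}$ with periodic, Dirichlet or Neumann conditions in each direction. We write $\operatorname{dist}$ for the Euclidean distance, with the periodic directions wrapped around. Let $h_{j}=\partial_{j}^{*}\partial_{j}$ be the operator $-\partial_{j}^{2}$ with the chosen conditions, and set
\[
\op{H}=\nabla^{*}\nabla=\sum_{j=1}^{d}h_{j},\qquad\op{Q}=(\op{I}+\op{H})^{-1/2},\qquad\norm{u}_{H^{\theta}}=\norm{\op{Q}^{-\theta}u}.
\]
Let $a$ be a real function and $\op{V}$ a bounded self-adjoint operator, for example a real potential. The elliptic operator, its preconditioned form and its Green's function are
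\[
\op{A}=\nabla^{*}a\nabla+\op{V},\qquad\op{B}=\op{Q}\op{A}\op{Q},\qquad\op{G}=\op{A}^{-1}=\op{Q}\op{B}^{-1}\op{Q}.
\]
Fix $A\ge2$, $s>0$ and $0<\alpha\le1$. We call a problem \emph{admissible} if the following conditions hold.
\begin{enumerate}
\item[(A1)] We are given real measurable functions $a^{(l)}=\prod_{j}a_{j}^{(l)}(x_{j})$ and operators $\op{V}^{(l)}=\bigotimes_{j}V_{j}^{(l)}$, $l\ge1$, with $\norm{a^{(l)}}_{\infty}\le A$ and $\norm{\op{V}^{(l)}}\le A$, such that
\[
\Bigl\Vert a-\sum_{l\le n}a^{(l)}\Bigr\Vert_{\infty}\le An^{-s},\qquad\Bigl\Vert\op{V}-\sum_{l\le n}\op{V}^{(l)}\Bigr\Vert\le An^{-s},\qquad n\ge1.
\]
\item[(A2)] $|a(x)-a(y)|\le A\operatorname{dist}(x,y)^{\alpha}$ for all $x,y$.
\item[(A3)] $\op{B}$ is invertible and $\norm{\op{B}^{-1}}\le A$.
\end{enumerate}
Condition (A3) is the usual stability bound for $\op{G}:H^{-1}\to H^{1}$. The operator may be indefinite, and $a$ need not be close to a constant.

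\subsection{A separated formula for the Green's function}

The formula is built from four kinds of \emph{elementary} rank-one operators. These are $e^{-t\op{H}}$, $a^{(l)}$, $\op{V}^{(l)}$ and
\begin{equation}
\op{D}_{\tau}^{(l)}(t)=\bigotimes_{j=1}^{d}e^{-\tau h_{j}}\left(a_{j}^{(l)}+t\,\partial_{j}^{*}a_{j}^{(l)}\partial_{j}\right)e^{-\tau h_{j}},\label{eq:D}
\end{equation}
where $t\ge0$ and $\tau>0$. A \emph{pattern} is a finite ordered list of these symbols, with specified values of $l$, $t$ and $\tau$. For any problem, multiplying the listed operators gives a rank-one operator.

\begin{thm}\label{thm:main}
Let $p>1/s$ and $0\le\theta<1$. There is a constant $C$, depending only on $A,s,\alpha,p,\theta$, with the following property. For every $0<\epsilon\le1/2$ there are $R\le C\epsilon^{-p}$ real numbers $c_{k}$ and $R$ patterns of length at most $C\log(1/\epsilon)$ such that, for every admissible problem in every dimension,
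\begin{equation}
\Bigl\Vert\op{G}-\sum_{k=1}^{R}c_{k}\op{W}^{(k)}\Bigr\Vert_{H^{-\theta}\to H^{\theta}}\le\epsilon,\qquad\sum_{k=1}^{R}|c_{k}|\norm{\op{W}^{(k)}}\le\epsilon^{-C}.\label{eq:main}
\end{equation}
Here $\op{W}^{(k)}$ is the rank-one operator given by the $k$th pattern. The same statement holds for $\op{B}^{-1}$ in place of $\op{G}$, with $\theta=0$.
\end{thm}

Thus the Green's function has separated approximations of every order less than that of the coefficients, whatever the condition number. The second bound in (\ref{eq:main}) limits cancellation among the terms to $\mathcal{O}(\log(1/\epsilon))$ digits.

If the series in (A1) have at most $r$ terms, then (A1) holds for every $s$, with $A$ replaced by $r^{s+1}A$. We obtain

\begin{cor}\label{cor:finite}
Suppose that $a$ and $\op{V}$ are sums of at most $r$ rank-one terms of norm at most $A$, and that (A2) and (A3) hold. Then the conclusion of Theorem~\ref{thm:main} holds for every $p>0$, with $C$ depending only on $A,r,\alpha,p,\theta$.
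\end{cor}

\begin{rem}
The constant $C$ obtained from the proof is far too large to predict ranks in practice, and we do not obtain the polylogarithmic rank of (\ref{eq:classical}). Matrix-valued coefficients are not covered. Neither is uniformity in $d$ for potentials whose norm grows with $d$. Finally, our skeleton is chosen deterministically. We do not analyze the randomized selection of \cite{BBB}.
\end{rem}

\subsection{Contributions and relationship to prior work}

Dahmen, DeVore, Grasedyck and S\"uli \cite{DDGS} showed that the solution of an elliptic equation inherits, up to an arbitrarily small loss, the rate of separated approximation of the right-hand side. Their operators are sums of commuting operators, each acting in one direction. Theorem~\ref{thm:main} gives a corresponding inheritance from the coefficients to the Green's function, for operators without this structure.

For general well-conditioned operators of low rank, Kressner and Uschmajew \cite{KU16} bounded the singular values of unfoldings of the solution by following the Richardson iteration. Their rate is algebraic. It can be independent of $d$, but it deteriorates with the condition number and the rank of the operator. They obtain faster decay under a commutativity assumption and ask for weaker hypotheses. Corollary~\ref{cor:finite} gives decay faster than any power for a class of noncommuting operators. It concerns the whole inverse, in the operator norm and in the canonical format.

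Scholz and Yserentant \cite{SY17} obtained arbitrary orders of approximation of electronic wavefunctions by anisotropic Gaussians, for a fixed number of electrons and up to a small residual error. They split off the low frequencies so that the remaining Neumann series has few significant terms. We use the same idea for high frequencies. The difficulty here lies in the low frequencies, which span a space whose dimension is unbounded as $d$ grows.

Our main contribution is a bound on the number of linearly independent products of rank-one operators restricted to that space (Lemmas~\ref{lem:crude} and~\ref{lem:sharp}). For $d=1$ and finitely many operators, the underlying fact is classical: words in generic matrices of a fixed size span spaces of polynomial growth \cite{KL00}. To treat all $d$ at once, we use the symmetry between directions. The selection of a skeleton by maximal volume is standard \cite{GTZ97,MRT11}. Formulas whose weights do not depend on the coefficients also appear in cubature on Wiener space \cite{LV04}, where they rely on Taylor expansion and smooth data.

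Section~\ref{sec:prelim} collects three elementary tools. In Section~\ref{sec:ID} we construct the tensor ID of products of rank-one operators and apply it to the Schulz iteration. We prove Theorem~\ref{thm:main} in Section~\ref{sec:green}. Section~\ref{sec:examples} treats the variable coefficient examples of \cite{BBB} and describes a limitation.

\section{Preliminaries}\label{sec:prelim}

\subsection{Interpolative decomposition in a normed space}

\begin{lem}\label{lem:ID}
Let $v_{1},\dots,v_{N}$ and $u_{1},\dots,u_{N}$ belong to a real normed space. Suppose that $\norm{v_{i}-u_{i}}\le\eta$ for all $i$, and that the $u_{i}$ span a space of dimension at most $R$. Then there are a set $\mathcal{L}$ of at most $R$ indices and real numbers $P_{ki}$ with $|P_{ki}|\le1$ such that
\[
\Bigl\Vert v_{i}-\sum_{k\in\mathcal{L}}P_{ki}v_{k}\Bigr\Vert\le(R+1)\eta,\qquad i=1,\dots,N.
\]
\end{lem}

\begin{proof}
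Among the bases of the span formed from the $u_{i}$, choose one whose determinant is largest in absolute value, and let $\mathcal{L}$ index it. By Cramer's rule, $u_{i}=\sum_{k\in\mathcal{L}}P_{ki}u_{k}$ with $|P_{ki}|\le1$. Now replace each $u$ by the corresponding $v$.
\end{proof}

\subsection{Approximation by exponentials}

We use the following estimate for the trapezoidal rule (see \cite{BMo10} and \cite[Section~5]{SY17}). For $0<\kappa\le1$ and all $x>0$,
\begin{equation}
\Bigl|x^{-1/2}-\frac{\kappa}{\sqrt{\pi}}\sum_{k\in\mathbb{Z}}e^{k\kappa/2}\exp\left(-e^{k\kappa}x\right)\Bigr|\le3e^{-\pi^{2}/\kappa}x^{-1/2}.\label{eq:trap}
\end{equation}

\begin{lem}\label{lem:exp}
Let $0\le\theta<1$ and $0<\eta\le1/2$. There are at most $C_{\theta}\log^{2}(1/\eta)$ pairs of positive numbers $b_{k},t_{k}$, depending only on $\theta$ and $\eta$, such that $\sum_{k}b_{k}\le2$ and
\[
\Bigl\Vert\op{Q}^{-\theta}\Bigl(\op{Q}-\sum_{k}b_{k}e^{-t_{k}\op{H}}\Bigr)\Bigr\Vert\le\eta.
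\]
\end{lem}

\begin{proof}
For $x\ge1$, the quantity $x^{\theta/2}e^{k\kappa/2}\exp(-e^{k\kappa}x)$ is bounded both by $e^{k\kappa(1-\theta)/2}$ and by $e^{-k\kappa}$. Take $1/\kappa$ proportional to $\log(1/\eta)$ in (\ref{eq:trap}), and keep the terms with $|k|\kappa\le C_{\theta}\log(1/\eta)$. The error, multiplied by $x^{\theta/2}$, is then at most $\eta$ on $[1,\infty)$. We substitute $\op{I}+\op{H}$ for $x$. The bound on $\sum_{k}b_{k}$ follows by setting $x=1$.
\end{proof}

\subsection{Summable weights}

A function $w>0$ on a countable set is a \emph{summable weight} if $\sum_{x}2^{-w(x)}<\infty$. The weight of a finite sequence or multiset is the sum of the weights of its members. We use three immediate facts about a summable weight.
\begin{enumerate}
\item[(W1)] At most $2^{W}\sum_{x}2^{-w(x)}$ elements have weight at most $W$. In particular, $w$ has a positive minimum.
\item[(W2)] The sum of $2^{-w}$ over all finite multisets equals $\prod_{x}(1-2^{-w(x)})^{-1}$, which is finite. Thus the weight on nonempty multisets is summable.
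\item[(W3)] If $\sum_{x}2^{-w(x)}\le1/2$, then the sum of $2^{-w}$ over all finite sequences is at most $2$. Hence at most $2^{W+1}$ sequences have weight at most $W$.
\end{enumerate}
Notice that (W3) needs the sum to be small, whereas (W2) only needs it to be finite.

\section{Interpolative decomposition of products of rank-one operators}\label{sec:ID}

\subsection{Tensor ID for a family of problems}

Consider an arbitrary family of problems, indexed by $\omega$. Each problem has its own dimension $d$ and its own Hilbert spaces $H_{1},\dots,H_{d}$, with orthonormal bases $\{\varphi_{j,k}\}_{k\ge0}$. Let $\op{P}_{m}$ be the orthogonal projector onto the span of the vectors
\[
\varphi_{1,k_{1}}\otimes\cdots\otimes\varphi_{d,k_{d}},\qquad k_{1}+\cdots+k_{d}\le m.
\]
In this section an \emph{operator} is a collection of operators, one for each $\omega$, and its norm is the supremum of their norms. Linear combinations always have real coefficients that \emph{do not depend on} $\omega$. Spans and dimensions are understood in the same sense.

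A \emph{letter} is an operator of norm at most $1$ that is rank-one for each $\omega$. A \emph{word} is a product of letters. An \emph{alphabet} is a countable indexed set of letters, divided into two classes:
\begin{itemize}
\item \emph{commuting} letters, which commute with one another;
\item \emph{smoothing} letters $\op{T}$, each of which satisfies $\norm{(\op{I}-\op{P}_{m})\op{T}}\to0$ as $m\to\infty$.
\end{itemize}
If all letters commuted, then by (W1) and (W2) there would be $\mathcal{O}(2^{W})$ distinct words of weight at most $W$. The next theorem gives nearly the same count for the skeleton.

\begin{thm}\label{thm:words}
Let an alphabet have a summable weight $w$, and let $\delta>0$. There is a constant $C$ with the following property. Suppose that $\op{W}_{1},\dots,\op{W}_{N}$ are words of weight at most $W$, and that $0<\epsilon<1$. Then there are a set $\mathcal{L}$ of indices and real numbers $P_{ki}$ with $|P_{ki}|\le1$ such that
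\[
|\mathcal{L}|\le C\,2^{(1+\delta)W}\epsilon^{-\delta},\qquad\Bigl\Vert\op{W}_{i}-\sum_{k\in\mathcal{L}}P_{ki}\op{W}_{k}\Bigr\Vert\le\epsilon,\quad i=1,\dots,N.
\]
\end{thm}

On a finite alphabet every positive weight is summable, however small. In that case, for any fixed $c>0$, the words of length $n$ have a skeleton of size $2^{o(n)}$ at accuracy $2^{-cn}$.

\subsection{Products with projectors}

For the proof we need two lemmas. Fix $m\ge1$ and write $\op{P}=\op{P}_{m}$. Let $\mathcal{X}$ be any countable indexed set of letters, with a summable weight $w$. Denote by $D_{w}(W)$ the dimension of the span of the products
\begin{equation}
\op{P}\op{X}_{1}\op{P}\op{X}_{2}\op{P}\cdots\op{X}_{n}\op{P},\qquad\op{X}_{i}\in\mathcal{X},\quad\sum_{i=1}^{n}w(\op{X}_{i})\le W.\label{eq:Pword}
\end{equation}
We include $n=0$, for which the product is $\op{P}$.

\begin{lem}\label{lem:crude}
There is a constant $Z\ge1$, depending only on $m$ and $w$, such that $D_{w}(W)\le Z\,2^{(2m+1)W}$ for all $W\ge0$.
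\end{lem}

\begin{proof}
Fix a factorization of each letter, and consider a product (\ref{eq:Pword}) with $n\ge1$ and $\op{X}_{i}=\bigotimes_{j}X_{i,j}$. Let $X_{i,j}(u,v)$ be the matrix entries of $X_{i,j}$ in the basis $\{\varphi_{j,k}\}$, and let $E_{j}(u,v)$ be the matrix units. For a \emph{path} $\pi=(\pi_{0},\dots,\pi_{n})\in\{0,\dots,m\}^{n+1}$, set
\[
F_{j}(\pi)=\Bigl(\prod_{i=1}^{n}X_{i,j}(\pi_{i-1},\pi_{i})\Bigr)E_{j}(\pi_{0},\pi_{n}).
\]
Expanding every projector in the product basis, we have
\begin{equation}
\op{P}\op{X}_{1}\op{P}\cdots\op{X}_{n}\op{P}=\sum_{\pi^{1},\dots,\pi^{d}}\bigotimes_{j=1}^{d}F_{j}(\pi^{j}),\label{eq:paths}
\end{equation}
where the sum is restricted by $\sum_{j}\pi_{i}^{j}\le m$ for $i=0,\dots,n$.

The restriction depends only on the multiset $\{\gamma^{1},\dots,\gamma^{q}\}$ of those paths that are not identically zero. The multisets satisfying it form a finite list, which does not depend on $\omega$. The terms of (\ref{eq:paths}) with a given multiset add up to
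\begin{equation}
\sum_{j_{1},\dots,j_{q}\ \mathrm{distinct}}\ \bigotimes_{t=1}^{q}F_{j_{t}}(\gamma^{t})\otimes\bigotimes_{j\notin\{j_{1},\dots,j_{q}\}}F_{j}(0),\label{eq:sym}
\end{equation}
divided by the product of the factorials of the multiplicities. Each factor in (\ref{eq:sym}) acts in its own direction, and the sum is empty if $q>d$. Thus (\ref{eq:Pword}) is a combination of the operators (\ref{eq:sym}), with rational coefficients that do not depend on $\omega$.

We now count these operators. Let $M$ be the multiset $\{\op{X}_{1},\dots,\op{X}_{n}\}$. Define the \emph{type} of a nonzero path $\pi$ to consist of its end points $\pi_{0},\pi_{n}$ and the nonempty multiset of triples
\[
(\op{X}_{i},\pi_{i-1},\pi_{i})\qquad\text{with }(\pi_{i-1},\pi_{i})\ne(0,0).
\]
Matrix entries commute, and the remaining scalar factors of $F_{j}(\pi)$ are the $(0,0)$ entries of the remaining letters of $M$. Hence $F_{j}(\pi)$ is determined by $M$ and the type of $\pi$, and $F_{j}(0)$ is determined by $M$. It follows that (\ref{eq:sym}) is determined by the pair $(M,\Lambda)$, where $\Lambda$ is the multiset of the types of $\gamma^{1},\dots,\gamma^{q}$. To the product with $n=0$ we assign the pair of empty multisets.

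Give each triple the weight of its letter. This weight is summable, since each letter has fewer than $(m+1)^{2}$ triples. By (W2), the induced weight on types is summable. Applying (W2) again, we find that
\[
Z=\sum_{M,\Lambda}2^{-w(M)-w(\Lambda)}<\infty,
\]
where $M$ and $\Lambda$ run over all finite multisets of letters and of types. For each $i$, at most $2m$ paths have $(\pi_{i-1},\pi_{i})\ne(0,0)$. Therefore the pairs that occur satisfy $w(\Lambda)\le2m\,w(M)$, so their total weight is at most $(2m+1)W$. There are at most $Z\,2^{(2m+1)W}$ such pairs.
\end{proof}

We will need large $m$, so the factor $2m+1$ in the exponent has to be removed. We do this by applying Lemma~\ref{lem:crude} to several modified weights.

\begin{lem}\label{lem:sharp}
For every $\delta>0$ there is a constant $C$, depending only on $m$, $w$ and $\delta$, such that $D_{w}(W)\le C\,2^{(1+\delta)W}$ for all $W\ge0$.
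\end{lem}

\begin{proof}
Set $b=2m+1$ and choose an integer $J\ge(2b+3)/\delta$. We define thresholds $x_{1}<\cdots<x_{J+1}$ as follows. Take $x_{1}>0$ so that the sum of $2^{-w}$ over the letters with $w>x_{1}$ is at most $1/2$. Given $x_{i}$, let $w_{i}$ equal $w/J$ on the letters with $w\le x_{i}$, and $w$ on all others. Only finitely many values have changed, so $w_{i}$ is summable. Let $Z_{i}$ be its constant from Lemma~\ref{lem:crude}, and choose $x_{i+1}>x_{i}$ with
\begin{equation}
x_{i+1}\ge J\log\left(2^{b+2}Z_{i}\right).\label{eq:threshold}
\end{equation}

For each product (\ref{eq:Pword}) there is an $i\le J$ such that its letters with weight in $(x_{i},x_{i+1}]$ have total weight at most $W/J$. We fix $i$ and bound the dimension of the span of the products with this property.

Call a letter \emph{large} if its weight exceeds $x_{i+1}$. By (W3), there are at most $2^{W+1}$ possible sequences of large letters. Fix one of them, $\op{L}_{1},\dots,\op{L}_{k}$, and note that $k\le W/x_{i+1}$. The product has the form
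\[
\op{Y}_{0}\op{L}_{1}\op{Y}_{1}\cdots\op{L}_{k}\op{Y}_{k},
\]
where each $\op{Y}_{t}$ is of the form (\ref{eq:Pword}) and contains no large letter. By the choice of $i$, the $w_{i}$-weights of $\op{Y}_{0},\dots,\op{Y}_{k}$ add up to at most $2W/J$. Round these weights up to integers $N_{0},\dots,N_{k}$. Their sum is at most $S=\lfloor2W/J\rfloor+k+1$, so there are at most $2^{S+k+1}$ choices of these integers.

For each choice, Lemma~\ref{lem:crude} places $\op{Y}_{t}$ in a fixed space of dimension at most $Z_{i}2^{bN_{t}}$. By multilinearity, the products then span a space of dimension at most $Z_{i}^{k+1}2^{bS}$. Thus the fixed sequence of large letters contributes at most
\[
2^{S+k+1}Z_{i}^{k+1}2^{bS}\le\left(2^{b+2}Z_{i}\right)^{k+1}2^{2(b+1)W/J}\le2^{b+2}Z_{i}\,2^{(2b+3)W/J},
\]
where the last step uses (\ref{eq:threshold}) and $k\le W/x_{i+1}$. We multiply by $2^{W+1}$ and sum over $i\le J$.
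\end{proof}

\subsection{Proof of Theorem~\ref{thm:words}}

The plan is to insert projectors in front of most smoothing letters, and to treat the strings between projectors as new letters. Let $0<\delta_{1}\le1/10$ and $0<\eta<1$. The constants below do not depend on $W$ or $\eta$.

\emph{Choice of the projector.} Let $\Theta$ be the sum of $2^{-w}$ over all finite multisets of commuting letters, which is finite by (W2). Choose a finite set $\mathcal{T}_{0}$ of smoothing letters, and then a number $F\ge1$, so that
\begin{equation}
\Theta\Bigl(\sum_{\op{T}\ \mathrm{smoothing},\ \op{T}\notin\mathcal{T}_{0}}2^{-w(\op{T})}+|\mathcal{T}_{0}|\,2^{-F}\Bigr)\le\frac{1}{2}.\label{eq:half}
\end{equation}
The given words have length at most $n=W/\min w$. Choose $\beta\in(0,1)$, independent of $W$ and $\eta$, so small that
\begin{equation}
f=\frac{n+\log(1/\eta)}{\log(1/\beta)}\qquad\text{satisfies}\qquad Ff\le\delta_{1}\bigl(W+\log(1/\eta)\bigr).\label{eq:f}
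\end{equation}
Finally, choose $\op{P}=\op{P}_{m}$ so that $\norm{(\op{I}-\op{P})\op{T}}\le\beta$ for all $\op{T}\in\mathcal{T}_{0}$.

\emph{Insertion of projectors.} In a given word, write each occurrence of a letter $\op{T}\in\mathcal{T}_{0}$ as $\op{P}\op{T}+(\op{I}-\op{P})\op{T}$ and expand. There are at most $2^{n}$ terms. Discarding those with more than $f$ factors of the second kind causes an error of at most $2^{n}\beta^{f}=\eta$. In the remaining terms, write $(\op{I}-\op{P})\op{T}=\op{T}-\op{P}\op{T}$ and expand again. We see that the word is within $\eta$ of an integer combination of products
\begin{equation}
\op{X}_{0}\op{P}\op{X}_{1}\op{P}\cdots\op{P}\op{X}_{k},\qquad k\ge0.\label{eq:runs}
\end{equation}
Each is obtained from the word by placing $\op{P}$ in front of all but at most $f$ occurrences of letters of $\mathcal{T}_{0}$. The $\op{X}_{i}$ are words, and only $\op{X}_{0}$ may be empty.

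\emph{The new letters.} Let $\mathcal{X}$ be the set of nonempty words, where two words are identified if they differ by reordering adjacent commuting letters. Its elements are rank-one and have norm at most $1$. Let $\tilde{w}(\op{X})$ be $w(\op{X})$ plus $F$ for each occurrence in $\op{X}$ of a letter of $\mathcal{T}_{0}$ other than in the first position.

Every element of $\mathcal{X}$ can be written as
\[
\op{L}\,\op{M}_{0}\,\op{T}_{1}\op{M}_{1}\cdots\op{T}_{q}\op{M}_{q},\qquad q\ge0.
\]
Here $\op{L}$ is its first letter if that letter lies in $\mathcal{T}_{0}$, and is empty otherwise. The $\op{T}_{i}$ are smoothing letters, and the $\op{M}_{i}$ are possibly empty multisets of commuting letters. By (\ref{eq:half}),
\[
\sum_{\op{X}\in\mathcal{X}}2^{-\tilde{w}(\op{X})}\le(1+|\mathcal{T}_{0}|)\,\Theta\sum_{q\ge0}2^{-q}<\infty,
\]
so $\tilde{w}$ is summable. The $\tilde{w}$-weights in (\ref{eq:runs}) add up to at most $\tilde{W}=W+Ff$.

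\emph{The dimension count.} By (W1), there are at most $C2^{\tilde{W}}$ products (\ref{eq:runs}) with $k=0$. For $k\ge1$, split the product into $\op{X}_{0}$, a middle part of the form (\ref{eq:Pword}), and $\op{X}_{k}$. Round the three weights up to integers, whose sum is at most $\tilde{W}+3$. We use (W1) for the two ends and Lemma~\ref{lem:sharp} for the middle. All the products (\ref{eq:runs}) then lie in a space of dimension
\[
R\le C(\tilde{W}+4)^{3}\,2^{(1+\delta_{1})\tilde{W}}\le C'2^{(1+2\delta_{1})\tilde{W}}\le C'2^{(1+5\delta_{1})W}\eta^{-3\delta_{1}},
\]
where we used (\ref{eq:f}) and may assume $C'\ge1$.

\emph{Selection of the skeleton.} Lemma~\ref{lem:ID} gives a skeleton of at most $R$ of the given words, with error at most $(R+1)\eta\le2C'2^{2W}\eta^{1/2}$. Taking $\eta=(2C')^{-2}2^{-4W}\epsilon^{2}$ makes this error at most $\epsilon$ and gives
\[
R\le C''2^{(1+17\delta_{1})W}\epsilon^{-6\delta_{1}}.
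\]
The theorem follows on choosing $\delta_{1}\le\delta/17$.\qed

\begin{rem}\label{rem:matrix}
The proof writes the approximation of each word as a rational combination of a fixed list of operators. These coefficients form a matrix with one column per word, and no entry of any one-dimensional factor enters it. An exact matrix ID of this matrix yields $\mathcal{L}$ and $P$.
\end{rem}

\subsection{Tensor ID of the Schulz iterates}

We keep the conventions of this section, so all norms and coefficients refer to a whole family of problems.

\begin{thm}\label{thm:schulz}
Let $K\ge2$ and $p_{0}\ge0$. Suppose that $\op{B}=\sum_{i\ge1}\op{B}_{i}$ is self-adjoint, that $\norm{\op{B}^{-1}}\le K$, and that $\norm{\op{B}_{i}}\le K2^{-i}$. Suppose also that $\op{B}_{i}$ is a combination of at most $K2^{p_{0}i}$ letters of a fixed alphabet, with coefficients whose absolute values add up to at most $2^{Ki}$. Consider the Schulz iteration
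\[
\op{X}_{0}=K^{-2}\op{B},\qquad\op{X}_{\nu+1}=2\op{X}_{\nu}-\op{X}_{\nu}\op{B}\op{X}_{\nu}.
\]
Then for every $p>p_{0}$ there is a constant $C$, independent of $\nu$ and $\epsilon$, with the following property. For $0<\epsilon\le1/2$, each $\op{X}_{\nu}$, as well as $\op{B}^{-1}$, is within $\epsilon$ of a combination of at most $C\epsilon^{-p}$ words in the letters of $\op{B}$. These words have length at most $C\log(1/\epsilon)$, and the absolute values of their coefficients add up to at most $\epsilon^{-C}$.
\end{thm}

\begin{proof}
The operator $\op{E}=\op{I}-K^{-2}\op{B}^{2}$ satisfies $0\le\op{E}\le1-K^{-4}$, and $\op{I}-\op{X}_{\nu}\op{B}=\op{E}^{2^{\nu}}$. Hence $\op{X}_{\nu}=f_{2^{\nu}}(\op{B})$ and $\op{B}^{-1}=f_{\infty}(\op{B})$, where
\[
f_{n}(x)=K^{-2}\sum_{0\le k<n}(1-K^{-2}x^{2})^{k}x.
\]
For $n\le n'\le\infty$ we have $\norm{f_{n'}(\op{B})-f_{n}(\op{B})}\le K(1-K^{-4})^{n}$. At the cost of an error $\epsilon/3$, it therefore suffices to treat $f_{n}(\op{B})$ with $n\le C_{1}\log(1/\epsilon)$.

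We first discard small terms. Fix $0<\delta<1/2$ and set
\[
\op{B}(z)=\sum_{i\le i_{0}}\op{B}_{i}+\sum_{i>i_{0}}z^{i}\op{B}_{i},\qquad|z|\le2^{1-\delta}.
\]
On this disk $\norm{\op{B}(z)-\op{B}}\le2K\sum_{i>i_{0}}2^{-\delta i}$. We fix $i_{0}$ so large that $\norm{\op{B}(z)}\le2K$ and $\norm{\op{I}-K^{-2}\op{B}(z)^{2}}\le1-K^{-4}/2$ there. Then $\norm{f_{n}(\op{B}(z))}\le4K^{3}$.

By Cauchy's estimate, the coefficient of $z^{k}$ in $f_{n}(\op{B}(z))$ has norm at most $4K^{3}2^{-(1-\delta)k}$. Let $\op{Y}$ be the sum of the coefficients with $k\le N$. We have $\norm{f_{n}(\op{B})-\op{Y}}\le\epsilon/3$ for some integer
\[
N\le\frac{\log(1/\epsilon)}{1-\delta}+C.
\]

The operator $\op{Y}$ is a combination of products $\op{B}_{i_{1}}\cdots\op{B}_{i_{q}}$ with $q\le2n$, in which the indices exceeding $i_{0}$ add up to at most $N$. All the indices add up to at most $N'=N+2ni_{0}$, so there are at most $2^{N'}$ such products. The coefficients of $f_{n}$ are at most $2^{n}$ in absolute value. Expanding each $\op{B}_{i}$, we write $\op{Y}$ as a combination of words of length at most $2n$. The absolute values of its coefficients add up to at most
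\[
2^{n+(K+1)N'}\le\epsilon^{-C_{2}}.
\]

We now apply tensor ID. Regard letters taken from different $\op{B}_{i}$ as distinct. Give the letters of $\op{B}_{i}$ the weight $(p_{0}+\delta)i$ if $i>i_{0}$, and the weight $\delta/(2C_{1})$ if $i\le i_{0}$. This weight is summable and does not depend on $\epsilon$. The words in $\op{Y}$ have weight at most
\[
W=(p_{0}+\delta)N+\delta\log(1/\epsilon).
\]
We use Theorem~\ref{thm:words} with accuracy $\epsilon^{C_{2}+1}/3$ and with $\delta/(C_{2}+1)$ in place of $\delta$. It approximates $\op{Y}$ within $\epsilon/3$ by a combination of
\[
R\le C\,2^{(1+\delta)W}\epsilon^{-\delta}
\]
of its own words, each with a coefficient of absolute value at most $\epsilon^{-C_{2}}$. The exponent of $1/\epsilon$ in the bound on $R$ tends to $p_{0}$ as $\delta\to0$. It is therefore less than $p$ for small $\delta$.
\end{proof}

\section{Separated representation of the Green's function}\label{sec:green}

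We now take the family of all admissible problems. For $\varphi_{j,k}$ we take the eigenfunctions of $h_{j}$, in order of increasing eigenvalue. For each of the three boundary conditions, the eigenvalue with index $k\ge0$ is at least $k$. Consequently,
\begin{equation}
\norm{(\op{I}-\op{P}_{m})e^{-t\op{H}}}\le e^{-tm}.\label{eq:heat}
\end{equation}
No constant in this section depends on $d$.

\subsection{The preconditioned operator}

We first show that $\op{B}$ acts on high frequencies essentially as multiplication by $a$. This is the only place where (A2) is used.

\begin{lem}\label{lem:comm}
Let $0<\tau\le1$ and $\op{J}=e^{-\tau\op{H}}$. Then
\[
\norm{(\op{B}-a)-\op{J}(\op{B}-a)\op{J}}\le CA\tau^{\alpha/4},
\]
where $C$ is an absolute constant.
\end{lem}

\begin{proof}
For a bounded real function $b$, set $\op{K}(b)=\op{Q}\nabla^{*}b\nabla\op{Q}-b$. Since $\norm{\nabla\op{Q}}\le1$, we have $\norm{\op{K}(b)}\le2\norm{b}_{\infty}$.

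Suppose that $b$ is Lipschitz with constant $L$, so that multiplication by $b$ preserves $H^{1}$ with its boundary conditions. The map $gu=u\nabla b$ has norm at most $L$. The product rule gives two identities between operators from $H^{1}$ to $H^{-1}$,
\begin{equation}
\nabla^{*}b\nabla=b\op{H}-g^{*}\nabla=\op{H}b-\nabla^{*}g.\label{eq:leibniz}
\end{equation}
By the first, on the dense subspace $H^{1}$ we have
\begin{equation}
\op{K}(b)=(\op{Q}b-b\op{Q})\op{Q}^{-1}-\op{Q}b\op{Q}-\op{Q}g^{*}\nabla\op{Q}.\label{eq:K}
\end{equation}
Write $\op{Q}=\frac{2}{\pi}\int_{0}^{\infty}\op{S}_{t}\,dt$, where $\op{S}_{t}=(\op{H}+1+t^{2})^{-1}$. From (\ref{eq:leibniz}),
\[
\op{S}_{t}b-b\op{S}_{t}=\op{S}_{t}(g^{*}\nabla-\nabla^{*}g)\op{S}_{t}.
\]
For $0\le\gamma\le2$ we have $\norm{\op{Q}^{-\gamma}\op{S}_{t}}\le(1+t^{2})^{\gamma/2-1}$. Hence
\begin{align*}
\norm{\op{Q}^{-1/2}\op{S}_{t}g^{*}\nabla\op{S}_{t}\op{Q}^{-1}} & \le L\norm{\op{Q}^{-1/2}\op{S}_{t}}\norm{\op{Q}^{-2}\op{S}_{t}}\le L(1+t^{2})^{-3/4},\\
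\norm{\op{Q}^{-1/2}\op{S}_{t}\nabla^{*}g\op{S}_{t}\op{Q}^{-1}} & \le L\norm{\op{Q}^{-3/2}\op{S}_{t}}\norm{\op{Q}^{-1}\op{S}_{t}}\le L(1+t^{2})^{-3/4}.
\end{align*}
These bounds are integrable in $t$, so (\ref{eq:K}) gives $\norm{\op{Q}^{-1/2}\op{K}(b)}\le C(L+\norm{b}_{\infty})$.

Now set $\rho=\tau^{1/4}$ and $L=A\rho^{\alpha-1}$, and take
\[
b(x)=\inf_{y}\bigl(a(y)+L\operatorname{dist}(x,y)\bigr).
\]
This function is Lipschitz with constant $L$, and $\norm{b}_{\infty}\le\norm{a}_{\infty}\le2A$. By (A2), $0\le a-b\le A\rho^{\alpha}$. Since $1-e^{-x}\le x^{1/4}$ for $x\ge0$, we also have $\norm{(\op{I}-\op{J})\op{Q}^{1/2}}\le\rho$. Using $\op{B}-a=\op{K}(b)+\op{K}(a-b)+\op{Q}\op{V}\op{Q}$, we obtain
\[
\norm{(\op{I}-\op{J})(\op{B}-a)}\le C\rho(L+2A)+2A\rho^{\alpha}+2A\rho\le C'A\rho^{\alpha}.
\]
The operator $\op{B}-a$ is self-adjoint, so the same bound holds with $\op{I}-\op{J}$ on the right. Adding the two bounds proves the lemma.
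\end{proof}

\begin{lem}\label{lem:expansion}
For every $p_{0}>1/s$, the operator $\op{B}$ satisfies the hypotheses of Theorem~\ref{thm:schulz}, with $K$ depending only on $A,s,\alpha,p_{0}$. Each letter is $1/A$ times a product of at most three elementary operators.
\end{lem}

\begin{proof}
We begin with the operator (\ref{eq:D}), allowing complex $t$ with $|t|\le2\tau$. For unit vectors $u$ and $v$ in one direction, put $\tilde{u}=e^{-\tau h_{j}}u$ and $\tilde{v}=e^{-\tau h_{j}}v$. The corresponding matrix element of the $j$th factor of (\ref{eq:D}) is at most
\[
\norm{a_{j}^{(l)}}_{\infty}\bigl(\norm{\tilde{u}}\norm{\tilde{v}}+|t|\norm{\partial_{j}\tilde{u}}\norm{\partial_{j}\tilde{v}}\bigr)\le\norm{a_{j}^{(l)}}_{\infty}
\]
in absolute value. Here we used the Cauchy--Schwarz inequality and the bound $(1+|t|\lambda)e^{-2\tau\lambda}\le1$ for $\lambda\ge0$.

Thus $\op{D}_{\tau}^{(l)}(t)$ is a polynomial in $t$ whose norm is at most $A$ for $|t|\le2\tau$. Its derivative at $t=0$ is $\op{J}\nabla^{*}a^{(l)}\nabla\op{J}$. For $0<t\le\tau$, Cauchy's estimate shows that the difference quotient $\op{F}^{(l)}=t^{-1}\bigl(\op{D}_{\tau}^{(l)}(t)-\op{D}_{\tau}^{(l)}(0)\bigr)$ satisfies
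\begin{equation}
\norm{\op{F}^{(l)}}\le\frac{A}{\tau},\qquad\norm{\op{F}^{(l)}-\op{J}\nabla^{*}a^{(l)}\nabla\op{J}}\le\frac{At}{\tau^{2}}.\label{eq:difference}
\end{equation}

For $i\ge1$, set
\[
\tau=2^{-4i/\alpha},\qquad n=\lceil2^{i/s}\rceil,\qquad t=2^{-i}\tau^{2}/n,\qquad\eta=2^{-i}\tau/n.
\]
Let $\tilde{\op{Q}}$ be the sum in Lemma~\ref{lem:exp} for this $\eta$ and $\theta=0$, and define
\[
\op{B}^{[i]}=\sum_{l\le n}\left(a^{(l)}-\op{J}a^{(l)}\op{J}+\tilde{\op{Q}}\bigl(\op{F}^{(l)}+\op{J}\op{V}^{(l)}\op{J}\bigr)\tilde{\op{Q}}\right).
\]
We pass from $\op{B}$ to $\op{B}^{[i]}$ in four steps, each with error at most $CA2^{-i}$.
\begin{enumerate}
\item Replace $\op{B}$ by $a-\op{J}a\op{J}+\op{J}\op{B}\op{J}$, using Lemma~\ref{lem:comm}.
\item Truncate the series for $a$ and $\op{V}$ after $n$ terms, using (A1) and $\norm{\nabla\op{Q}}\le1$.
\item Replace $\op{J}\nabla^{*}a^{(l)}\nabla\op{J}$ by $\op{F}^{(l)}$, using the second bound in (\ref{eq:difference}).
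\item Replace $\op{Q}$ by $\tilde{\op{Q}}$, using the first bound in (\ref{eq:difference}).
\end{enumerate}

Expanding $\tilde{\op{Q}}$ and $\op{F}^{(l)}$ writes $\op{B}^{[i]}$ as a combination of at most $Cn\,i^{4}$ rank-one operators of norm at most $A$. The coefficients do not depend on the problem, and their absolute values add up to at most $Cn/t\le2^{C'i}$. We divide these operators by $A$ to obtain letters. The letters $a^{(l)}/A$ commute. Every other letter is $e^{-t'\op{H}}$ times a contraction, with $t'>0$ independent of the problem, so it is smoothing by (\ref{eq:heat}). It remains to set $\op{B}_{1}=\op{B}^{[1]}$ and $\op{B}_{i}=\op{B}^{[i]}-\op{B}^{[i-1]}$ for $i\ge2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Choose $1/s<p_{0}<p_{1}<p$. By Lemma~\ref{lem:expansion} and Theorem~\ref{thm:schulz}, there is a combination $\op{Y}$ of at most $C\epsilon^{-p_{1}}$ words such that $\norm{\op{B}^{-1}-\op{Y}}\le\epsilon$ for all admissible problems. Each word is a constant multiple of a pattern of length at most $C\log(1/\epsilon)$ and has norm at most $1$. The absolute values of the coefficients add up to at most $\epsilon^{-C}$. The family and the alphabet are determined by $A,s,\alpha,p_{0}$, so the constants depend only on the stated parameters. This proves the claim for $\op{B}^{-1}$.

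Now let $\tilde{\op{Q}}$ be the sum in Lemma~\ref{lem:exp} for the given $\theta$ and $\eta=\epsilon$. Since $\norm{\op{Q}^{1-\theta}}\le1$, we have
\[
\norm{\op{Q}^{-\theta}\bigl(\op{Q}\op{B}^{-1}\op{Q}-\tilde{\op{Q}}\op{Y}\tilde{\op{Q}}\bigr)\op{Q}^{-\theta}}\le C\epsilon.
\]
Passing from $\op{Y}$ to $\tilde{\op{Q}}\op{Y}\tilde{\op{Q}}$ multiplies the number of terms by at most $C\log^{4}(1/\epsilon)$. It adds two symbols to each pattern and multiplies the sum of the absolute values of the coefficients by at most $4$. Rescaling $\epsilon$ by a constant completes the proof.\qed

\subsection{Cost estimate}

The construction has two stages. The first expands the Schulz polynomial into words and computes the matrix ID of Remark~\ref{rem:matrix}. It involves neither $d$ nor the factors $a_{j}^{(l)}$ and $V_{j}^{(l)}$, so it is done once for each class and accuracy. The second stage evaluates the patterns for a particular problem. It requires
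\[
\mathcal{O}\left(d\cdot\epsilon^{-p}\cdot\log(1/\epsilon)\right)
\]
products of one-dimensional operators, and the directions are processed independently. This count treats such a product as one operation. We do not estimate the cost of discretizing the one-dimensional factors.

\section{Examples}\label{sec:examples}

\subsection{A Gaussian well in dimension $d$}

The periodic problem with
\[
a(x)=1-0.9\prod_{j=1}^{d}e^{-3000(x_{j}-1/2)^{2}}
\]
is solved numerically in \cite{BBB} for $d=10$. In every dimension this coefficient has two terms, $a\ge0.1$, and $|\nabla a|\le0.9\sqrt{6000/e}<43$. To remove the null space, let $\op{V}$ be the orthogonal projector onto constants, which is rank-one. Since $\norm{\nabla u}\ge\norm{u-\op{V}u}$, we have
\[
\langle\op{A}u,u\rangle\ge0.1\norm{\nabla u}^{2}+\norm{\op{V}u}^{2}\ge0.05\norm{u}_{H^{1}}^{2}.
\]
Corollary~\ref{cor:finite} therefore applies with $A=43$, $r=2$ and $\alpha=1$. The periodic Green's function is $\op{A}^{-1}-\op{V}$. For every $p>0$ it can be approximated within $\epsilon$ using $C_{p}\epsilon^{-p}$ terms, by the same formula in all dimensions.

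\subsection{Coefficients with random parameters}

Let the coefficient depend on any number of parameters $y=(y_{1},\dots,y_{d'})$,
\[
a(x,y)=\sum_{l}b^{(l)}(y)\,a^{(l)}(x),\qquad b^{(l)}(y)=\prod_{i=1}^{d'}b_{i}^{(l)}(y_{i}).
\]
Suppose that the problem with terms $b^{(l)}(y)a^{(l)}$ is admissible for each $y$, with the same constants. The stochastic coefficient in \cite{BBB} is of this kind once the null space is removed as above. It has six bounded terms, is uniformly Lipschitz in $x$, and is at least $1/32$.

The patterns and weights in (\ref{eq:main}) do not depend on $y$. Multiplying $a^{(l)}$ by a scalar multiplies (\ref{eq:D}) by the same scalar. Hence each $\op{W}^{(k)}$ is a product of the functions $b^{(l)}(y)$ and a fixed rank-one operator. Thus (\ref{eq:main}) is a separated representation in all $d+d'$ directions. Its error is uniform in $y$, and the bound on its rank depends on neither $d$ nor $d'$.

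\subsection{A limitation: operators without smoothing}

Low separation rank and a bounded condition number do not suffice for Theorem~\ref{thm:schulz}. Let $\{e_{u}\}$ be an orthonormal basis indexed by finite binary strings, and let $S_{0}$ and $S_{1}$ be the isometries that prepend a digit. For $0<q<1$, set
\[
\op{B}=\op{I}-\frac{q}{\sqrt{2}}\left(S_{0}\otimes S_{0}+S_{1}\otimes S_{1}\right).
\]
The subtracted operator is $q$ times an isometry, so the condition number is at most $(1+q)/(1-q)$. The Neumann series gives
\[
\op{B}^{-1}(e_{\emptyset}\otimes e_{\emptyset})=\sum_{u}\bigl(q/\sqrt{2}\bigr)^{|u|}e_{u}\otimes e_{u},
\]
which is a singular value decomposition. Any approximation of $\op{B}^{-1}$ with fewer than $2^{k}$ terms therefore has error at least $q^{k}$. The required rank grows at least like $\epsilon^{-1/\log(1/q)}$, and the exponent is unbounded as $q\to1$.

The same is true of the self-adjoint operator with off-diagonal blocks $\op{B}$ and $\op{B}^{*}$, where the block index is absorbed into the first direction. For elliptic operators, it is the smoothing supplied by Lemma~\ref{lem:comm} that excludes this behavior.

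\end{document}
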